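# The worst-case error exponent of the Gram–Schmidt quantum detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nussbaum and Szkoła extended maximum likelihood to quantum hypotheses by orthonormalizing the eigenvectors of all states in order of decreasing eigenvalue. We determine the fraction of the multiple quantum Chernoff bound that this detector guarantees for equiprobable i.i.d. hypotheses on a separable Hilbert space, when ties are broken by the index of the hypothesis. Over states with $\operatorname{tr}\rho^\alpha<\infty$, where $0<\alpha\le1$, the fraction is exactly $1-\alpha$ for three or more hypotheses. For two hypotheses it is $1$ if $\alpha<1$ and $0$ if $\alpha=1$. Finite entropy ensures consistency. Without it the detector can be inconsistent for three states while attaining the optimal exponent for each pair of them. The perturbed detector of the same authors attains the full bound for all states if its parameter is suitably chosen.

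## 1. Introduction

Suppose one of $r$ probability distributions on a countable set is to be identified from $n$ independent observations. Under a uniform prior the maximum likelihood rule is optimal. Its error exponent is the smallest Chernoff distance between two of the distributions (Salikhov [9]), however heavy their tails may be.

For density operators $\Sigma=\{\rho_1,\dots,\rho_r\}$, Nussbaum and Szkoła [8] proposed a detector that imitates this rule. It lists the eigenvectors of all the $\rho_i^{\otimes n}$ by decreasing eigenvalue, applies the Gram–Schmidt process, and assigns each new direction to the hypothesis that produced it. In finite dimension they proved that it attains the multiple quantum Chernoff bound $\xi(\Sigma)$ if the supports of the states intersect pairwise trivially. For general states they perturbed the eigenvectors in a larger space and obtained $\xi(\Sigma)/3$.

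The optimal exponent has since been found using other detectors. Audenaert and Mosonyi [2] improved the factor $1/3$ to $1/2$. Li [5] reached $\xi(\Sigma)$ in finite dimension by removing parts of the eigenspaces before orthonormalizing. Cheng and Liu [3] reached it on every separable Hilbert space with a sequential measurement. Lee and Lami [4] showed that the pretty good measurement has error at most four times the sum of the optimal binary errors.

These results leave open how far the guarantees for the detectors of [8] can be extended. Since the best bounds are now free of the dimension, one might expect the plain Gram–Schmidt rule to be universally optimal, like its classical model. We show that it is not, and find its exact worst case.

With ties broken by index, and over all states with $\operatorname{tr}\rho_i^\alpha<\infty$, the rule guarantees exactly the fraction $1-\alpha$ of the bound. The one exception is $r=2$, $\alpha<1$, where nothing is lost. For states of infinite entropy, the presence of a third hypothesis can make the rule asymptotically unable to distinguish two *orthogonal* states. The perturbation of [8] removes all these failures.

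Section 2 states the results. Section 3 describes the detector and gives two error bounds, from which Section 4 derives the general guarantees. The examples with three hypotheses are in Section 5. Section 6 treats two hypotheses, and Section 7 the perturbed detector.

## 2. Notation and preliminaries

Let $\Sigma$ consist of $r\ge2$ distinct states on a separable Hilbert space $\mathcal H$. A *detector* for $n$ copies is a family of positive operators $E_1,\dots,E_r$ on $\mathcal H^{\otimes n}$ with sum $\mathbf 1$. Its error probability and the multiple Chernoff bound are

$$
\mathrm{Err}_n=\frac1r\sum_i\operatorname{tr}[\rho_i^{\otimes n}(\mathbf 1-E_i)],\qquad
\xi=\xi(\Sigma)=\min_{i<j}\Bigl(-\log\inf_{0<s<1}\operatorname{tr}[\rho_i^{1-s}\rho_j^s]\Bigr).
$$

Always $\xi>0$. If $\xi=\infty$, the states are orthogonal and the Gram–Schmidt detector makes no error, so we assume $\xi<\infty$. The following is known; see [1, 7] for two states, [5] for finite dimension and [3] for separable spaces.

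**Theorem 1.** *For the optimal detectors, $-n^{-1}\log\mathrm{Err}_n\to\xi$.*

The Gram–Schmidt detector has several *versions*, according to the choice of eigenbases and the order of equal eigenvalues. In the *standard version*, equal eigenvalues are taken in the order of the index $i$. For $0<\alpha\le1$ consider:

**Condition $(\mathrm S_\alpha)$.** $\operatorname{tr}\rho_i^\alpha<\infty$ for all $i$.

Condition $(\mathrm S_1)$ is no restriction. Put

$$
\phi_r(\alpha)=\begin{cases}1,& r=2\text{ and }\alpha<1,\\ 1-\alpha,&\text{otherwise.}\end{cases}
$$

The next two theorems are our main results.

**Theorem 2.** *Let $r\ge2$ and $0<\alpha\le1$.*

*(a) Under $(\mathrm S_\alpha)$ the standard version satisfies*
$$\liminf_{n\to\infty}-\frac1n\log\mathrm{Err}_n\ge\phi_r(\alpha)\,\xi .$$

*(b) For every $\eta>0$ there are $r$ states fulfilling $(\mathrm S_\alpha)$, with $\xi<\infty$, such that every sequence of versions satisfies*
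$$\limsup_{n\to\infty}-\frac1n\log\mathrm{Err}_n\le(\phi_r(\alpha)+\eta)\,\xi .$$

**Theorem 3.** *(a) If all $\rho_i$ have finite von Neumann entropy, then $\mathrm{Err}_n\to0$ for the standard version.*

*(b) Let $g:[1,\infty)\to[0,\infty)$ be nondecreasing, with $g(x)=o(\log x)$. There are three states with $\operatorname{tr}[\rho_i\,g(\rho_i^{-1})]<\infty$ such that $\limsup_n\mathrm{Err}_n\ge e^{-2}/3$ for all versions. Inverses are taken on the supports.*

*(c) There are three states with $\rho_1\rho_2=0$ such that, for all versions and each $i$,*
$$\operatorname{tr}[E_i(\rho_1^{\otimes n}-\rho_2^{\otimes n})]\to0 .$$
*In particular $\liminf_n\mathrm{Err}_n\ge1/3$.*

*In (b) and (c), the standard version constructed from any two of the three states attains their binary Chernoff bound.*

The last result concerns the perturbed detector of [8, Section 6], whose definition is recalled in Section 7.

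**Theorem 4.** *For every $\Sigma$, the perturbed detector with parameter $\varepsilon_n=e^{-n^2}$ has error exponent $\xi$.*

We add three comments.

1. *The source of the loss.* A vector that almost lies in the span of its predecessors leaves a tiny residual, which the algorithm normalizes. This direction may nearly coincide with the next eigenvector, which then leaves a tiny residual in turn. In this way one near dependence can cause wrong decisions at exponentially many later eigenvalues.

2. *Scope.* The examples exhibiting a loss are infinite-dimensional and use exact coincidences between eigenvalues of different states. We do not claim that they are typical, and we do not decide whether inconsistency can occur for $r=2$. By Theorem 2(a), the standard version loses nothing if $(\mathrm S_\alpha)$ holds for every $\alpha>0$, for instance if the eigenvalues decay exponentially.

3. *Earlier ideas used.* The comparison (3.1) and the use of Gram matrices come from [7, 8]. Treating whole eigenspaces and counting them by types follows Li [5]. The expression of $y_1^{\otimes n}-y_2^{\otimes n}$ as a symmetrized product in Lemma 5 is an instance of Majorana's representation [6].

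We identify closed subspaces with their orthogonal projections, and write $\{a\ge t\}$ for a spectral projection. A linearly independent family of vectors $f$ with *levels* $a_f\ge0$ is *adapted* to a positive compact operator $a$ if

$$\{a\ge t\}=\operatorname{span}\{f:a_f\ge t\}\qquad\text{for all }t>0.$$

The positive levels are then the positive eigenvalues of $a$, with multiplicity. Tensor products of adapted families are adapted to the tensor product, and levels multiply. Two positive operators on a finite-dimensional space have a common adapted basis, in general not orthogonal. This is the standard fact that two flags are spanned by subsets of one basis.

## 3. The detection algorithm

We state Algorithm 2 of [8] for one copy. For $n$ copies it is applied to the tensor powers.

**Algorithm.** *Initialize.* Choose orthonormal eigenbases of the supports of the states. List their members $v_j$ by nonincreasing eigenvalue $\lambda_j$, and let $i_j$ be the index of the state to which $v_j$ belongs.

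*For $j=1,2,\dots$:*

(i) If $v_j\in\operatorname{span}(v_1,\dots,v_{j-1})$, put $e_j=0$.

(ii) Otherwise let $e_j$ be the normalized component of $v_j$ orthogonal to that span.

Put $E_i=\sum_{j:\,i_j=i}|e_j\rangle\langle e_j|$. The remaining projection is annihilated by all states, and we add it to $E_1$.

Let $A_i(t)=\{\rho_i\ge t\}$, and let $P(t)$ be the span of $A_1(t),\dots,A_r(t)$. In every version, each $E_i$ commutes with every $P(t)$. The standard version depends only on the spans reached after each complete eigenspace. It may therefore be computed from adapted families in place of eigenbases.

Define

$$\Omega(t)=\sum_{i<j}\operatorname{tr}[A_i(t)A_j(t)],\qquad K=\sum_{i<j}\inf_{0<s<1}\operatorname{tr}[\rho_i^{1-s}\rho_j^s].$$

The function $\Omega$ is nonincreasing. Expanding in eigenvectors and using $\min(\lambda,\mu)\le\lambda^{1-s}\mu^s$ gives

$$t\,\Omega(t)\le\int_0^\infty\Omega(u)\,du\le K.\tag{3.1}$$

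For the tensor powers we write $K_n$, so that $2K_n\le r^2e^{-n\xi}$.

**Lemma 1.** *Let $Q_1,Q_2,\dots$ be the eigenprojections of the states in standard order, with positive eigenvalues $t_1\ge t_2\ge\cdots$. The standard version satisfies*

$$r\,\mathrm{Err}_1\le\sum_k\min\{2K,\ t_k\operatorname{tr}Q_k\}.$$

*Proof.* Let $P_k$ be the span of $Q_1,\dots,Q_k$. The projection $P_k-P_{k-1}$ is assigned to the state owning $Q_k$, and $Q_k\le P_k$. Hence

$$r\,\mathrm{Err}_1\le\sum_kt_k\operatorname{tr}[Q_kP_{k-1}].$$

The operator $S=\sum_{l<k}Q_l$ has support $P_{k-1}$. The inequality $1\le2x+(x-1)^2$ gives $P_{k-1}\le2S+(S-P_{k-1})^2$. Since $\operatorname{rank}S\le\operatorname{tr}S$, we also have $\operatorname{tr}(S-P_{k-1})^2\le\operatorname{tr}S^2-\operatorname{tr}S$. Therefore

$$\operatorname{tr}[Q_kP_{k-1}]\le2\sum_{l<l'\le k}\operatorname{tr}[Q_lQ_{l'}]\le2\Omega(t_k).$$

Now use (3.1) and $\operatorname{tr}[Q_kP_{k-1}]\le\operatorname{tr}Q_k$. ∎

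The second bound depends only logarithmically on the smallest eigenvalue of the Gram matrix.

**Lemma 2.** *Let unit vectors $v_1,\dots,v_k$ have Gram matrix $\Gamma\ge\gamma\mathbf 1$, where $0<\gamma\le1$, and let $e_1,\dots,e_k$ be their orthonormalization. Then*

$$\sum_j\bigl(1-|\langle e_j|v_j\rangle|^2\bigr)\le\Bigl(\frac12+\log\frac1\gamma\Bigr)\operatorname{tr}(\Gamma-\mathbf 1)^2 .$$

*Proof.* We have $\det\Gamma=\prod_j|\langle e_j|v_j\rangle|^2$ and $\operatorname{tr}\Gamma=k$. So the left side is at most $-\log\det\Gamma=\operatorname{tr}(\Gamma-\mathbf 1-\log\Gamma)$. For $x\ge1$ we have $x-1-\log x\le(x-1)^2/2$. For $\gamma\le x<1$,

$$\frac{x-1-\log x}{(1-x)^2}=\sum_{l\ge0}\frac{(1-x)^l}{l+2}\le\frac12+\log\frac1\gamma .\qquad∎$$

## 4. Summable spectra and finite entropy

Fix a state $\rho_i$ with eigenvalues $\lambda_1,\lambda_2,\dots$. Let $p_i(\nu)=n!\prod_j\lambda_j^{\nu_j}/\nu_j!$ be the probability that $n$ draws from these eigenvalues have type $\nu$. Each eigenspace of $\rho_i^{\otimes n}$ is a sum of type classes, and $p\mapsto\min(2K_n,p)$ is subadditive. Lemma 1 thus yields

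$$r\,\mathrm{Err}_n\le\sum_i\sum_\nu\min\{2K_n,\ p_i(\nu)\}.\tag{4.1}$$

*Proof of Theorem 2(a) when $\phi_r(\alpha)=1-\alpha$.* Write $\pi_x(k)=e^{-x}x^k/k!$ and $\Phi(x)=\sum_k\pi_x(k)^\alpha$. For $x\le1$ we have $\Phi(x)\le1+x^\alpha\sum_{k\ge1}(k!)^{-\alpha}$. For $x\ge1$ we have $\Phi(x)=O(x)$, because $\pi_x(k)\le2^{-k}$ when $k\ge2ex$. Hence $\log\Phi(x)\le C_\alpha x^\alpha$ for all $x\ge0$.

Since $n!\le e\sqrt n\,(n/e)^n$, we have $p_i(\nu)\le e\sqrt n\prod_j\pi_{n\lambda_j}(\nu_j)$. Consequently

$$\sum_\nu p_i(\nu)^\alpha\le e\sqrt n\prod_j\Phi(n\lambda_j)\le e\sqrt n\,\exp\bigl(C_\alpha n^\alpha\operatorname{tr}\rho_i^\alpha\bigr).$$

Inserting $\min(a,p)\le a^{1-\alpha}p^\alpha$ in (4.1) gives

$$\mathrm{Err}_n\le\exp\bigl(-(1-\alpha)n\xi+O(n^\alpha)\bigr).$$

This proves the claim for $\alpha<1$. For $\alpha=1$ it is trivial. ∎

*Proof of Theorem 3(a).* A type is determined by the counts of the first $J$ letters together with the sample in which these letters are merged into one. Its Shannon entropy therefore satisfies $H(p_i)\le J\log(n+1)+nh_J$, where $h_J$ is the entropy of one merged observation. Finite entropy of $\rho_i$ implies $h_J\to0$, so $H(p_i)=o(n)$.

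Let $a=2K_n$, which is less than $1$ for large $n$. Separating the types with $p_i(\nu)\ge\sqrt a$ from the others gives

$$\sum_\nu\min\{a,p_i(\nu)\}\le\sqrt a+\frac{2H(p_i)}{\log(1/a)}\to0 .\qquad∎$$

## 5. Three hypotheses

Let $\kappa\le1/4$ be an integer power of $2$. On $\mathbb C^2$ put

$$y_1=(1,1)/\sqrt2,\qquad y_2=(1,-1)/\sqrt2,\qquad\tau=\operatorname{diag}(\kappa,\kappa/\sqrt2).$$

We shall construct a space $L=\bigoplus_{m\ge0}L_m$ with finite-dimensional blocks, and operators $\omega=\bigoplus\omega_m$ and $\omega'=\bigoplus\omega'_m$ with positive definite blocks. They will satisfy $\operatorname{tr}\omega=1$ and $\operatorname{tr}\omega'\le1$. Always $L_0=\mathbb C$ and $\omega'_0=1/2$, and we write $w_m=\operatorname{tr}\omega_m$. On $(\mathbb C^2\otimes L)\oplus\mathbb C$ define

$$\rho_i=|y_i\rangle\langle y_i|\otimes\omega\quad(i=1,2),\qquad\rho_3=(\tau\otimes\omega')\oplus(1-\operatorname{tr}\tau\operatorname{tr}\omega').$$

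Then $\rho_1\rho_2=0$. Hölder's inequality gives $\operatorname{tr}[\rho_i^{1-s}\rho_3^s]\le\kappa^s$ for $i=1,2$. As $\rho_1\rho_3\ne0$,

$$\log(1/\kappa)\le\xi<\infty.\tag{5.1}$$

A word $x=(x_1,\dots,x_n)$ of block indices has weight $w(x)=\prod_lw_{x_l}$. The subspace $\mathcal H_x=\bigotimes_l(\mathbb C^2\otimes L_{x_l})$ is invariant under the three tensor powers, hence under every $P(t)$. Let $\Delta_x(t)$ be the finitely many jumps of $P(t)$ on $\mathcal H_x$, and let $D_x$ be the restriction of $\rho_1^{\otimes n}-\rho_2^{\otimes n}$. Put

$$\beta(x)=\Bigl\|\sum_t\Delta_x(t)D_x\Delta_x(t)\Bigr\|_1 .$$

Because $E_i$ commutes with all $P(t)$, we have $|\operatorname{tr}[E_iD_x]|\le\beta(x)$. Trivially also $|\operatorname{tr}[E_iD_x]|\le w(x)$. Suppose $\beta(x)\le\delta w(x)$ on a set $\mathcal W$ of words of length $n$. Using $3\,\mathrm{Err}_n\ge1-\operatorname{tr}[E_1(\rho_1^{\otimes n}-\rho_2^{\otimes n})]$, we obtain for every version

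$$3\,\mathrm{Err}_n\ge(1-\delta)\,w(\mathcal W),\qquad\bigl|\operatorname{tr}[E_i(\rho_1^{\otimes n}-\rho_2^{\otimes n})]\bigr|\le\delta+1-w(\mathcal W).\tag{5.2}$$

Call $x$ an *$m$-word* if it contains $m$ exactly once and otherwise only smaller indices. For such a word write $\mathcal H_x=R_x\otimes L_m$. The restrictions of $\rho_1^{\otimes n}+\rho_2^{\otimes n}$ and $\rho_3^{\otimes n}$ are then $F_x\otimes\omega_m$ and $F'_x\otimes\omega'_m$, where $F_x\ge0$ and $F'_x>0$ depend only on earlier blocks.

**Lemma 3.** *Let $m\ge1$, let the blocks before $m$ be given, and let $\mathcal W$ be a finite set of $m$-words. Assume the following.*

- *The integer $q$ is an odd multiple of $3$, and each block $\omega'_l$, $l<m$, occurring in $\mathcal W$ has only integer powers of $2^{3/q}$ as eigenvalues.*
- *For $x\in\mathcal W$, every ratio of a positive eigenvalue of $F_x$ to an eigenvalue of $F'_x$ lies in $[1/M,M]$.*
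- *The number $w>0$, an integer power $\mu$ of $2$, and an integer $N\ge2$ satisfy*

$$\frac{2Mw}{N}<\mu<\frac{2^{(N-1)/q}\,w}{2MN}.\tag{5.3}$$

*Then there is a block of dimension $N$ such that $\beta(x)\le2^{-m}w(x)$ for all $x\in\mathcal W$. In it, $\omega_m$ has trace $w$ and eigenvalues in $(w/2N,\,2w/N)$, and $\omega'_m$ has eigenvalues $\mu_j=\mu2^{-(j-1)/q}$, $1\le j\le N$.*

*Proof.* For $x\in\mathcal W$ of length $n$, let $R_x^\pm$ be the eigenspaces of $U=\operatorname{diag}(1,-1)^{\otimes n}\otimes\mathbf 1$ in $R_x$. Since $\operatorname{diag}(1,-1)$ exchanges $y_1$ and $y_2$, the operators $F_x$ and $F'_x$ preserve these eigenspaces. For the same reason $D_x=D\otimes\omega_m$ with $D$ mapping $R_x^\pm$ into $R_x^\mp$.

In each of $R_x^\pm$ choose a basis $\{f\}$ adapted to both $F_x$ and $F'_x$, with levels $a_f\ge0$ and $b_f>0$. The form of $\tau$ gives

$$\log_2b_f\in\tfrac3q\mathbb Z\ \text{ on }R_x^+,\qquad\log_2b_f\in\tfrac12+\tfrac3q\mathbb Z\ \text{ on }R_x^-.\tag{5.4}$$

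*Choosing the block.* Let $\omega_m$ be diagonal in an orthonormal basis $h_1,\dots,h_N$, with eigenvalues $\lambda_1>\dots>\lambda_N$ in the required interval and with sum $w$. By avoiding finitely many hyperplanes we arrange, for all $x\in\mathcal W$ and all $f,f'$ with $a_f>0$, that

$$a_f\lambda_i\ne b_{f'}\mu_j\ \text{ for all }i,j,\qquad a_f\lambda_i\ne a_{f'}\lambda_{i'}\ \text{ for }i\ne i'.\tag{5.5}$$

For $\varepsilon>0$ define $\omega'_m$ by requiring that its first $j$ eigenvectors span

$$Z_j=\Bigl\{\sum_{k=1}^N\varepsilon^kp(k)h_k:\ p\text{ a polynomial of degree}<j\Bigr\}.$$

We claim that, as $\varepsilon\to0$,

$$\operatorname{span}(h_1,\dots,h_i)+Z_j\longrightarrow\operatorname{span}(h_1,\dots,h_{\min(i+j,N)}).\tag{5.6}$$

For $i<l\le\min(i+j,N)$, choose $p$ equal to $1$ at $l$ and to $0$ at the other integers of this range. The resulting vector, divided by $\varepsilon^l$, equals $h_l+O(\varepsilon)$ modulo $h_1,\dots,h_i$. The left side of (5.6) has dimension at most $\min(i+j,N)$, so the claim follows.

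*The limit of the spans.* Put $I_f(t)=\#\{i:a_f\lambda_i\ge t\}$ and $J_f(t)=\#\{j:b_f\mu_j\ge t\}$. The supports of $\rho_1^{\otimes n}$ and $\rho_2^{\otimes n}$ are orthogonal. So on $\mathcal H_x$ the space $P(t)$ is the sum of $\{F_x\otimes\omega_m\ge t\}$ and $\{F'_x\otimes\omega'_m\ge t\}$, namely

$$\sum_ff\otimes\bigl(\operatorname{span}(h_1,\dots,h_{I_f(t)})+Z_{J_f(t)}\bigr).$$

By (5.6) and the linear independence of the $f$, it converges to

$$\operatorname{span}\{f\otimes h_k:\ T_k(f)\ge t\},$$

where $T_k(f)$ is the $k$th largest of the $2N$ numbers $a_f\lambda_i$, $b_f\mu_j$.

The limiting jumps preserve each $R_x^\pm\otimes h_k$, whereas $D_x$ maps $R_x^\pm\otimes h_k$ into $R_x^\mp\otimes h_k$. The possible jump times form a finite set independent of $\varepsilon$. Thus $\beta(x)\to0$ provided that

$$T_k(f)\ne T_k(f')\qquad\text{for all }f\in R_x^+,\ f'\in R_x^-,\ k\le N.\tag{5.7}$$

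*Separating the jump times.* Suppose $T_k(f)=T_k(f')=t$. Since $q$ is odd, (5.4) excludes $b_f\mu_j=b_{f'}\mu_{j'}$. By (5.5) we must then have $t=a_f\lambda_i=a_{f'}\lambda_i$ for a single $i$. Neither list has a tie at $t$, so

$$i+J_f(t)=k=i+J_{f'}(t).$$

By (5.3), both $t/b_f$ and $t/b_{f'}$ lie in $(\mu_N,\mu_1)$. By (5.4), their binary logarithms differ by at least $3/(2q)$. The numbers $\log_2\mu_j$ have spacing $1/q$, so some $\mu_j$ lies strictly between $t/b_f$ and $t/b_{f'}$. Hence $J_f(t)\ne J_{f'}(t)$, a contradiction.

This proves (5.7). A sufficiently small $\varepsilon$ serves all $x\in\mathcal W$. ∎

Since $1-2^{-u}\ge u/2$ on $[0,1]$, these blocks satisfy

$$\operatorname{tr}(\omega'_m)^\gamma\le2q\mu^\gamma/\gamma,\qquad0<\gamma\le1.\tag{5.8}$$

*Proof of Theorem 2(b) for $r\ge3$.* It suffices to take $r=3$, since mutually orthogonal pure states can be added on extra dimensions. Put $B=4/\kappa$. For block $m\ge1$ take

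$$w_m=2^{-m-1}B^{-(1-\alpha)m},\qquad N=\lceil32B^{\alpha m}\rceil,\qquad\mu=2^{-m-4},\qquad q=3,$$

and put $w_0=1-\sum_{m\ge1}w_m\ge1/2$. Let $\mathcal W$ consist of the single word $(0,\dots,0,m)$ of length $m$. We may take $M=B^m$.

The left inequality in (5.3) always holds, and the right one holds for all large $m$. For those $m$ apply Lemma 3. For the finitely many others take any block with eigenvalues as described there.

By (5.8), $\operatorname{tr}\omega'\le1$ and $\operatorname{tr}(\omega')^\alpha<\infty$. Also

$$\operatorname{tr}\omega_m^\alpha\le N^{1-\alpha}w_m^\alpha\le33\cdot2^{-\alpha m},$$

so $(\mathrm S_\alpha)$ holds. For all large $n$, (5.2) gives

$$3\,\mathrm{Err}_n\ge\tfrac12w_0^{n-1}w_n\ge\tfrac12\,4^{-n}B^{-(1-\alpha)n}.$$

The exponent is therefore at most $(1-\alpha)\log(1/\kappa)+2\log4$. By (5.1) this is at most $(1-\alpha+\eta)\xi$ when $\kappa$ is small. ∎

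*Proof of Theorem 3(b) and (c).* In both cases use $q=3^m$ and $\mu=8^{-m-1}$ for block $m$. The first assumption of Lemma 3 then holds at each stage. By (5.8), $\operatorname{tr}\omega'\le1$ and $\operatorname{tr}(\omega')^{2/3}<\infty$.

For (c), take $w_m=1/((m+1)(m+2))$ for $m\ge0$. At stage $m$ apply Lemma 3 to all $m$-words of length at most $m^2$. Whatever $M$ is, (5.3) holds for large $N$.

Draw $n$ block indices independently from $(w_m)$. Their maximum is below $n^{3/4}$ with probability at most $(1-1/(n^{3/4}+2))^n\to0$. An index $m\ge n^{3/4}$ is repeated with probability at most

$$n^2\sum_{m\ge n^{3/4}}w_m^2=O(n^{-1/4}).$$

So, with probability tending to one, the word is an $m$-word with $m\ge n^{3/4}$, and Lemma 3 was applied to it. The claim follows from (5.2).

For (b), first choose integers $n_1\ge4$ and $n_m\ge2n_{m-1}$ inductively. Put $w_m=1/n_m$, and let $\mathcal W$ consist of all $m$-words of length $n_m$. The eventual value of $w_0$ lies in $[1/2,1]$, and Lemma 3 prescribes ranges for all other eigenvalues. We may therefore take $M=C_m^{n_m}$, where the integer $C_m\ge2$ depends only on $\kappa$ and the earlier choices.

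Put $N=M^2$. Since $\log N=2n_m\log C_m$, we can choose $n_m$ so large that (5.3) holds and

$$g(2n_mN)/n_m\le2^{-m}.$$

Now fix $w_0=1-\sum_{m\ge1}w_m$ and construct the blocks. The last display gives $\operatorname{tr}[\omega g(\omega^{-1})]<\infty$. The corresponding condition for $\rho_3$ follows from $\operatorname{tr}\rho_3^{2/3}<\infty$. Finally,

$$w(\mathcal W)=n_mw_m\Bigl(1-\sum_{l\ge m}w_l\Bigr)^{n_m-1}\ge(1-2/n_m)^{n_m-1}\to e^{-2},$$

and (5.2) applies.

The assertion about pairs follows from case (ii) of Lemma 4 below. ∎

## 6. Two hypotheses

For two states, a common adapted basis allows us to separate most of the vectors well enough to use Lemma 2.

**Lemma 4.** *Let $r=2$. The standard version has error exponent $\xi$ in each of the following cases:*

*(i) $(\mathrm S_\alpha)$ holds for some $\alpha<1$;*

*(ii) $\mathcal H$ is an orthogonal sum of finite-dimensional subspaces invariant under both states.*

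*Proof.* Here $A_i(t)$ and $\Omega(t)$ refer to the tensor powers. Fix $\delta\in(0,1/4)$. We shall construct:

- thresholds $t_n\ge0$;
- direct sums $\mathcal H^{\otimes n}=X\oplus Y$ whose two idempotents have norm at most $c^n$, with $c\ge1$ independent of $n$;
- adapted families for $\rho_1^{\otimes n}$ and $\rho_2^{\otimes n}$ in which every member of level at least $t_n$ lies in $X$ or in $Y$.

Call such a member *misplaced* if it belongs to the first state and lies in $Y$, or to the second and lies in $X$. Let $\Lambda_n$ be the sum of the levels of the misplaced members. The construction will give

$$\int_0^{t_n}\operatorname{tr}[A_1(t)+A_2(t)]\,dt\le2e^{-n\xi},\qquad\limsup_{\delta\to0}\limsup_{n\to\infty}\frac1n\log\Lambda_n\le-\xi.\tag{6.1}$$

One inequality is needed in both cases. Let $\mathcal F$ be a finite set of vectors common to adapted families of $\rho_1$ and $\rho_2$, with levels $a_f,b_f$. The number of $f$ with $a_f\ge u$ and $b_f\ge v$ is at most the dimension of $\{\rho_1\ge u\}\cap\{\rho_2\ge v\}$, hence at most $\operatorname{tr}[\{\rho_1\ge u\}\{\rho_2\ge v\}]$. Integration against $d(u^{1-s})\,d(v^s)$ gives

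$$\sum_{f\in\mathcal F}a_f^{1-s}b_f^s\le\chi_s:=\operatorname{tr}[\rho_1^{1-s}\rho_2^s]\le1.\tag{6.2}$$

*Construction in case (i).* Put $t_n=e^{-Cn}$. Since

$$\int_0^{t_n}\operatorname{tr}A_i(t)\,dt\le t_n^{1-\alpha}(\operatorname{tr}\rho_i^\alpha)^n,$$

the first part of (6.1) holds for large $C$. Put $u=e^{-C/\delta}$ and $V_i=\{\rho_i\ge u\}$. Choose a basis of $V_1+V_2$ adapted to both truncations $\rho_iV_i$, and let $\mathcal F$ be its members in $V=V_1\cap V_2$.

Let $W_1$ be spanned by the remaining members in $V_1$. Let $W_2$ be spanned by the remaining members in $V_2$ together with $(V_1+V_2)^\perp$. With $W=W_1\oplus W_2$,

$$\mathcal H=\Bigl(\bigoplus_{f\in\mathcal F}\mathbb Cf\Bigr)\oplus W_1\oplus W_2\tag{6.3}$$

is a finite direct sum of closed subspaces. Let $c$ be the sum of the norms of its idempotents.

For $t<u$, both spaces $\{\rho_i\ge t\}$ contain $V$. The chosen basis of $V_i$ therefore extends, by vectors of $W$, to a family adapted to $\rho_i$. We use tensor products of these families.

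Expand the $n$th tensor power of (6.3). For a summand, let $k$ be the number of factors $W_1$ or $W_2$. Let $a$ and $b$ be the products of the levels $a_f$ and $b_f$ over the other factors. Assign the summands as follows.

- If $k\le2\delta n$, the summand goes to $X$ when $a\ge b$, and otherwise to $Y$.
- If $k>2\delta n$, it goes to $X$ when more than $k/2$ factors are $W_1$, and otherwise to $Y$.

The two idempotents have norm at most $c^n$.

A product vector of level at least $t_n$ has at most $\delta n$ factors of level below $u$. If it belongs to $\rho_i^{\otimes n}$, all its other factors in $W$ lie in $W_i$. So for $k>2\delta n$ it lies on the correct side. For $k\le2\delta n$ it lies on the side determined by $a$ and $b$.

For either state, the levels of the vectors in $W$ sum to at most one. The misplaced vectors with given $\mathcal F$-factors in given positions thus have total level at most $\min(a,b)$. By (6.2),

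$$\Lambda_n\le\sum_{k\le2\delta n}\binom nk\chi_s^{n-k}\le\chi_s^{(1-2\delta)n}\sum_{k\le2\delta n}\binom nk .$$

Taking the infimum over $s$ gives the second part of (6.1).

*Construction in case (ii).* Put $t_n=0$. Let $V$ be a finite sum of the invariant subspaces such that each state has mass at most $\delta$ on $W=V^\perp$. Use a common adapted basis $\mathcal F$ of $V$, and eigenvectors in $W$. Expand the tensor power of $(\bigoplus_f\mathbb Cf)\oplus W$ as before, and assign every summand by comparing $a$ and $b$. Then (6.2) gives $\Lambda_n\le(\chi_s+\delta)^n$, which implies (6.1).

*Bounding the error.* Run the standard version on the adapted families, and fix $t>t_n$. Let $\ell(t)$ count the misplaced members of level at least $t$. Let $X_t$ and $Y_t$ be the spans of the members of level at least $t$ on the two sides. Let $E_X$ and $E_Y$ be the sums of the Gram–Schmidt projections produced by these members on the respective sides.

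The spaces $A_1(t)$ and $X_t$ share a subspace of codimension at most $\ell(t)$ in each, namely the span of the correctly placed members of the first state. The same holds for $A_2(t)$ and $Y_t$. Misplaced members produce at most $\ell(t)$ of the vectors $e_j$, and vectors produced below level $t$ are orthogonal to both $A_i(t)$. Hence

$$\operatorname{tr}[A_1(t)E_2]+\operatorname{tr}[A_2(t)E_1]\le\operatorname{tr}[X_tE_Y]+\operatorname{tr}[Y_tE_X]+4\ell(t)$$

and $\operatorname{tr}[X_tY_t]\le\Omega(t)+2\ell(t)$.

Discard the members that depend on their predecessors, and orthonormalize the rest separately within $X$ and within $Y$, keeping their order. This changes none of the successive spans, and hence none of the projections $|e_j\rangle\langle e_j|$.

For $x\in X$ and $y\in Y$ we have $\|x\|^2+\|y\|^2\le2c^{2n}\|x+y\|^2$. The resulting unit vectors $v_j$ therefore have Gram matrix $\Gamma\ge\frac12c^{-2n}\mathbf 1$, and $\operatorname{tr}(\Gamma-\mathbf 1)^2=2\operatorname{tr}[X_tY_t]$. By Lemma 2,

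$$\operatorname{tr}[X_tE_Y]+\operatorname{tr}[Y_tE_X]\le\sum_j\bigl(1-|\langle e_j|v_j\rangle|^2\bigr)\le C'n\operatorname{tr}[X_tY_t],$$

with $C'$ independent of $n$ and $t$.

Now integrate over $t$, using $\rho_i^{\otimes n}=\int_0^\infty A_i(t)\,dt$, (3.1) and $\int_{t_n}^\infty\ell(t)\,dt\le\Lambda_n$. We obtain

$$2\,\mathrm{Err}_n\le2e^{-n\xi}+C''n(K_n+\Lambda_n).$$

The lemma follows from (6.1) and Theorem 1. ∎

Without (i) or (ii), products of eigenvectors with very small eigenvalues can take over the role of the third state.

**Lemma 5.** *For each $\kappa\in(0,1/8]$ there are two states with $-\log(2\sqrt{2\kappa})\le\xi<\infty$ such that every version satisfies $\mathrm{Err}_{n+1}\ge\kappa4^{-n}/16$ for all $n\ge2$.*

*Proof.* We define the states on $\mathcal H_0\oplus\bigoplus_{n\ge2}G_n\oplus\mathbb C^2$ by giving adapted families. Their eigenvectors are obtained by orthonormalizing in order of decreasing level.

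*The space $\mathcal H_0$.* It has an orthonormal basis $y_1,y_2,g_{nj}$, where $n\ge2$ and $1\le j\le n$. With $\varepsilon_n>0$ to be chosen, put

$$c_{nj}=y_1-e^{2\pi\mathrm ij/n}y_2+\varepsilon_ng_{nj}.$$

The vectors $y_1,y_2,c_{nj}$ are linearly independent. Choose $x_{n1},\dots,x_{nn}\in(1/2,2)$ with product $1$ such that the first $n-1$ logarithms are rationally independent. Choose $\mu_n>0$ with

$$\sum_n2n\mu_n\le\kappa,\qquad2\mu_{n+1}<u_n:=\mu_n^n.$$

For $\rho_1$, give $y_1$ level $1/2$ and $c_{nj}$ level $\mu_nx_{nj}$. For $\rho_2$, give $y_2$ level $1/2$ and $c_{nj}$ level $\mu_n/x_{nj}$.

*The space $G_n$.* Put $N=\lfloor1/(2^nu_n)\rfloor$ and $\zeta=\kappa2^{-n}$. Choose $u'\in(u_n/2,u_n)$ such that $[u',u_n)$ contains no product of $n$ levels of either state on $\mathcal H_0$. This is possible because such products accumulate only at zero. Choose

$$2^n\zeta u_n>\lambda_1>\dots>\lambda_N>2^n\zeta u'.$$

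Then $\sum_k\lambda_k\le\zeta$ and $\sum_{k\ge2}\lambda_k\ge\zeta/4$.

Let $G_n$ have an orthonormal basis $z,h_1,\dots,h_N$. With $\theta,\eta>0$ to be chosen depending on $n$, put $h=\sum_k\theta^kh_k$. For both states give $h_k$ level $\lambda_k$. Give level $\zeta$ to $z$ for $\rho_1$, and to $z+\eta h$ for $\rho_2$.

Put the remaining mass of $\rho_i$ on the $i$th basis vector of $\mathbb C^2$. Apart from mass at most $2\kappa$ each, the states are carried by mutually orthogonal eigenvectors. The Cauchy–Schwarz inequality gives $\operatorname{tr}[\rho_1^{1/2}\rho_2^{1/2}]\le2\sqrt{2\kappa}$. The states are not orthogonal, so the bounds on $\xi$ follow.

*The spans.* We choose the parameters inductively in $n$. Consider $n+1$ copies and the invariant subspace $\mathcal H_0^{\otimes n}\otimes G_n$. Let $B_i\subset\mathcal H_0^{\otimes n}$ be spanned by the product vectors of $\rho_i$-level at least $u_n$. These involve no $c_{mj}$ with $m>n$. Put

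$$\psi_\pm=(y_1^{\otimes n}\pm y_2^{\otimes n})/\sqrt2,\qquad\Psi=\operatorname{span}(\psi_+,\psi_-).$$

All levels on $\mathcal H_0$ other than $1/2$ are at most $1/8$, and $\lambda_1<2\lambda_N$. So at $t_k=2^{-n}\lambda_k$, the restriction of $P(t_k)$ to this subspace is

$$B_1\otimes z+B_2\otimes(z+\eta h)+\Psi\otimes\operatorname{span}(h_1,\dots,h_k).\tag{6.4}$$

By linear independence, $B_1\cap B_2$ is spanned by the products of vectors $c_{mj}$ whose two levels are both at least $u_n$. If such a product has no factor with $m<n$, the corresponding numbers $x_{nj}$ have product $1$. By rational independence it is then a permutation of $c_{n1}\otimes\dots\otimes c_{nn}$.

Fix $1\le k<N$. We show that $\psi_-\otimes h_{k+1}$ is almost contained in (6.4), and that $\psi_+\otimes h_{k+1}$ is almost orthogonal to it.

Let $f\in B_1\cap B_2$ be the average of the permutations just described. Since $\prod_j(X-e^{2\pi\mathrm ij/n}Y)=X^n-Y^n$, we have $f=\sqrt2\,\psi_-+O(\varepsilon_n)$. The space (6.4) contains $f\otimes h$. Subtracting multiples of $\psi_-\otimes h_l$ for $l\le k$ gives

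$$\|(\mathbf 1-P(t_k))(\psi_-\otimes h_{k+1})\|=O(\theta)+O(\varepsilon_n\theta^{-N}),\tag{6.5}$$

where the constants may depend on $n$.

Next define a bounded map $T$ on $\mathcal H_0$ by $Ty_i=y_i$, $Tc_{mj}=0$ for $m<n$, and $Tg_{mj}=0$ for $m\ge n$. It depends only on earlier stages. Put $\psi'=(T^*)^{\otimes n}\psi_+$. Then $\psi'-\psi_+\perp\Psi$.

Also $\psi'\perp B_1\cap B_2$. Indeed, $T^{\otimes n}$ annihilates products with an earlier factor, and each of the permutations has inner product

$$\frac1{\sqrt2}\Bigl(1+\prod_j\bigl(-e^{2\pi\mathrm ij/n}\bigr)\Bigr)=0$$

with $\psi'$. Hence there is a vector $p$, independent of $\eta$, with $\langle p|\cdot\rangle=0$ on $B_1$ and $\langle p|\cdot\rangle=\langle\psi'|\cdot\rangle$ on $B_2$. The vector

$$\psi_+\otimes h_{k+1}+\theta^k(\psi'-\psi_+)\otimes h_1-\eta\,\theta^{k+1}p\otimes z$$

is orthogonal to each summand of (6.4). For $\theta<1$ it follows that

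$$\|P(t_k)(\psi_+\otimes h_{k+1})\|\le\theta\|\psi'-\psi_+\|+\eta\|p\|.\tag{6.6}$$

*The error.* Choose first $\theta$, then $\varepsilon_n$, then $\eta$ small. This makes (6.5) and (6.6) arbitrarily small for all $k<N$. Since $E_1$ commutes with $P(t_k)$, the matrix element $\langle\psi_+\otimes h_{k+1}|E_1|\psi_-\otimes h_{k+1}\rangle$ is bounded in modulus by their sum. Thus $E_1$ has almost the same expectation in $y_1^{\otimes n}\otimes h_{k+1}$ and in $y_2^{\otimes n}\otimes h_{k+1}$.

The first of these vectors is an eigenvector of $\rho_1^{\otimes(n+1)}$ with eigenvalue $t_{k+1}$. The second is the limit, as $\eta\to0$, of the corresponding eigenvector of $\rho_2^{\otimes(n+1)}$. We can therefore arrange that the error probabilities on these two eigenvectors sum to at least $1/2$ for each $k$. Hence

$$2\,\mathrm{Err}_{n+1}\ge\tfrac12\,2^{-n}\sum_{k\ge2}\lambda_k\ge\kappa4^{-n}/8 .\qquad∎$$

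*Proof of Theorem 2 for $r=2$.* For $\alpha<1$, part (a) is Lemma 4(i), and part (b) follows from Theorem 1. For $\alpha=1$, the states of Lemma 5 give exponent at most $\log4$, while $\xi\to\infty$ as $\kappa\to0$. ∎

## 7. The perturbed detector

Let $0<\varepsilon<1$ and $\delta=(1-\varepsilon^2)^{1/2}$, and let $(f_j)$ be an orthonormal basis of $\ell^2$. Following [8], replace each eigenvector $v_j$ by

$$\tilde v_j=\delta v_j+\varepsilon f_j\in\mathcal H\oplus\ell^2,$$

keeping its eigenvalue. Run the algorithm to obtain vectors $\tilde e_j$, and compress the resulting projections to $\mathcal H$.

*Proof of Theorem 4.* We have $\|v_j-\delta\tilde v_j\|=\varepsilon$. The triangle inequality, applied to the components orthogonal to $\tilde e_j$, gives

$$1-|\langle\tilde e_j|v_j\rangle|^2\le2\varepsilon^2+2\bigl(1-|\langle\tilde e_j|\tilde v_j\rangle|^2\bigr).$$

The Gram matrix $\Gamma$ of the $\tilde v_j$ with $\lambda_j\ge t$ satisfies $\Gamma\ge\varepsilon^2\mathbf 1$ and $\operatorname{tr}(\Gamma-\mathbf 1)^2\le2\Omega(t)$. Apply Lemma 2 for each $t$, integrate over $t$, and use (3.1). This yields

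$$r\,\mathrm{Err}_1\le\sum_j\lambda_j\bigl(1-|\langle\tilde e_j|v_j\rangle|^2\bigr)\le2r\varepsilon^2+\Bigl(2+8\log\frac1\varepsilon\Bigr)K .$$

For $n$ copies and $\varepsilon=e^{-n^2}$, the right side is $O(n^2e^{-n\xi})$. Theorem 1 supplies the converse. ∎
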